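\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{\textbf{Remark}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tolaw}{\overset{\mathcal{L}}{\longrightarrow}}

\title{A short proof of asymptotic normality under dependent censoring\\
in the Generalized Marshall-Olkin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escobar-Bach and Helali proved the asymptotic normality of nonparametric estimators of the cumulative hazards and of the joint survival function in a censoring model with a common shock. We derive these results from one exact identity for the ordered sample, which follows from the fundamental theorem of calculus. The identity gives the limiting characteristic function directly, so that no i.i.d.\ representation, weak convergence of processes or martingale theory is needed. The argument also corrects a boundary case of the original statement, where the limit is in fact Gaussian. A separate short proof gives the asymptotic normality of the Kendall's tau estimator without tail conditions.
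\end{abstract}

\section{Introduction}
When a survival time $T$ and its censoring time $C$ are dependent, censored data do not in general determine their joint law \citep{Tsi75}. One structure that restores identifiability is the common shock of \citet{Mar67}, which \citet{Li11} extended to arbitrary continuous shock distributions. For this generalized Marshall-Olkin (GMO) model, \citet{EH23}, hereafter EH, estimated the cumulative hazards and the joint survival function. Their main result is the asymptotic normality of these estimators (Propositions 5 and 6 of the arXiv version, whose numbering we use). Their Proposition 7 is a companion result for Kendall's tau. Related models have since been studied by \citet{Fra26} and \citet{Gue26}.

The difficult step is a joint central limit theorem for Nelson-Aalen estimators, and there are three standard ways to obtain it. The first starts from the weak convergence of empirical processes and carries it through a nonlinear functional \citep{Bre74,Gil90}. The second approximates the estimator by an i.i.d.\ sum or a $U$-statistic, bounds the remainder and then computes the covariance \citep{Lo86,Bab91}. EH follow this route, quoting the approximation from the literature. The third uses the compensator of a counting process, stochastic integration and a martingale central limit theorem \citep{Aal78,Reb80,And93}. It is brief once that theory is available, but the theory then does the work.

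We replace these tools by a product over the ordered observations whose expectation is exactly one. To second order, the logarithm of the product consists of the estimation error and the usual estimate of its variance. The law of large numbers applied to the latter gives normality and the value of the variance together. We then observe that the logarithm of the joint survival estimator is, up to $O_\PP(1/n)$, a single Nelson-Aalen sum. This removes the multivariate delta method and the three cases in the proof of EH. It also shows that the limit they state in the third case has to be corrected (Remark \ref{rem:tie}).

The ingredients have a history. Reading a Gaussian limit off a product $\prod_j(1+\ii ux_j)$ is the device of \citet{McL74}, whose work also lies behind Aalen's approach \citep[see][]{Aal10}. Our identity is a version, for marked observations, of the Laplace transform of an exponential order statistic given by the representation of \citet{Ren53}. In martingale language it says that a stochastic exponential \citep{Dol70} has mean one. The comparison of Kaplan-Meier and Nelson-Aalen estimators goes back to \citet{Bre74}, and for Kendall's tau we use the projection of \citet{Hoe48}. Our contribution is the direct argument assembled from these ideas, which we have not seen elsewhere. No result of the papers just cited is assumed.

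Section \ref{sec:model} fixes the notation and states the identity. Section \ref{sec:est} states the limit theorems and compares them with those of EH. Section \ref{sec:con} concludes, and Section \ref{sec:pro} contains the proofs.

\section{Model and product identity}\label{sec:model}
Throughout, $X_1,X_2,X_3$ are independent positive random variables with continuous distribution functions $F_k$, survival functions $\Fb_k=1-F_k$ and cumulative hazards $\Lambda_k=-\log\Fb_k$. Put
\[
T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),\qquad Y=\min(T,C).
\]
The distribution function $H$ of $Y$ is continuous, with $\Hb=\Fb_1\Fb_2\Fb_3$. We fix $c>0$ with $H(c)<1$, which means that all $\Lambda_k(c)$ are finite. The cumulative hazards of $T$ and $C$ are $\Lambda_4=\Lambda_1+\Lambda_3$ and $\Lambda_5=\Lambda_2+\Lambda_3$, and independence gives
\begin{equation}\label{eq:P}
\Pt(t,s):=\PP(T>t,C>s)=\exp\{-\Lambda_1(t)-\Lambda_2(s)-\Lambda_3(t\vee s)\}.
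\end{equation}

Ties between independent continuous variables have probability zero and are ignored. Let $K$ be the index of the smallest shock, so that $K=1,2,3$ according as $T<C$, $T>C$ or $T=C$. The observation is $Z=(Y,K)$. Write $\delta^{(k)}=\ind_{\{K=k\}}$ for $k\le3$, and
\[
\delta^{(4)}=\delta^{(1)}+\delta^{(3)}=\ind_{\{T\le C\}},\qquad
\delta^{(5)}=\delta^{(2)}+\delta^{(3)}=\ind_{\{T\ge C\}},\qquad
H^1_k(t)=\PP(Y\le t,\delta^{(k)}=1).
\]
For $k\le3$, conditioning on $X_k$ gives $dH^1_k=\prod_{l\ne k}\Fb_l\,dF_k=\Hb\,d\Lambda_k$ on $[0,c]$. By additivity,
\begin{equation}\label{eq:ident}
\Lambda_k(t)=\E\left[\frac{\delta^{(k)}\ind_{\{Y\le t\}}}{\Hb(Y)}\right],\qquad 0\le t\le c,\quad 1\le k\le5.
\end{equation}

Let $Z_i=(Y_i,K_i)$, $1\le i\le n$, be independent copies of $Z$, and let $Z_{(1)},\dots,Z_{(n)}$ list them by increasing time. The number at risk at $Y_{(j)}$ is $r_j=n-j+1$. A \emph{test function} is a bounded measurable map $f:\mathbb{R}_+\times\{1,2,3\}\to\mathbb{R}$ such that $f(y,k)=0$ for $y>c$.

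\begin{lem}\label{lem:id}
Let $f$ be a test function and $G(y)=\E[f(Z)\ind_{\{Y\le y\}}/\Hb(Y)]$. For all $\theta\in\mathbb{C}$ and $1\le m\le n$,
\begin{equation}\label{eq:id}
\E\left[e^{-\theta G(Y_{(m)})}\prod_{j=1}^m\left(1+\frac{\theta f(Z_{(j)})}{r_j}\right)\right]=1.
\end{equation}
\end{lem}

\section{Estimation}\label{sec:est}

\subsection{Cumulative hazard functions}
For a test function $f$, define
\[
L(f)=\E\left[\frac{f(Z)}{\Hb(Y)}\right],\qquad L_n(f)=\sum_{j=1}^n\frac{f(Z_{(j)})}{r_j}.
\]

\begin{prop}\label{prop:clt}
For every test function $f$,
\[
\sqrt n\,\big(L_n(f)-L(f)\big)\tolaw\mathcal{N}(0,v),\qquad v=\E\big[f(Z)^2/\Hb(Y)^2\big].
\]
\end{prop}

A normal law with variance zero is understood as a point mass. For $f(Z)=\delta^{(k)}\ind_{\{Y\le t\}}$, we have $L(f)=\Lambda_k(t)$ by \eqref{eq:ident}, and $L_n(f)$ is the Nelson-Aalen estimator
\[
\Lambda_{k,n}(t)=\sum_{j:\,Y_{(j)}\le t}\delta^{(k)}_{(j)}/r_j .
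\]
Linear combinations of these functions are again test functions. The Cram\'er-Wold device therefore gives Proposition 5 of EH.

\begin{coro}\label{cor:na}
For $t_1,\dots,t_p\in[0,c]$, the vector $\sqrt n\,(\Lambda_{k,n}(t_i)-\Lambda_k(t_i))_{k\le5,\,i\le p}$ converges in law to a centered normal vector $(N_k(t_i))_{k\le5,\,i\le p}$ with covariances
\begin{equation}\label{eq:cov}
\sigma_{k,l}(t,s):=\E[N_k(t)N_l(s)]=\E\left[\frac{\delta^{(k)}\delta^{(l)}\ind_{\{Y\le t\wedge s\}}}{\Hb(Y)^2}\right].
\end{equation}
In particular, $\sigma_{k,k}(t,s)=\int_0^{t\wedge s}d\Lambda_k/\Hb$.
\end{coro}

\begin{rem}
For $k\ne l$, the covariance in EH is \eqref{eq:cov} plus
\[
\int_0^s\!\!\int_0^t\frac{\Hb(x\vee y)}{\Hb(x)\Hb(y)}\,d\Lambda_k(x)\,d\Lambda_l(y)
-\int_0^{t\wedge s}\frac{\Lambda_k(t)-\Lambda_k(y)}{\Hb(y)}\,d\Lambda_l(y)
-\int_0^{t\wedge s}\frac{\Lambda_l(s)-\Lambda_l(x)}{\Hb(x)}\,d\Lambda_k(x).
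\]
The single integrals are the parts $\{y<x\}$ and $\{x<y\}$ of the double integral. This expression is thus zero, and the two formulas agree.
\end{rem}

\subsection{Joint and marginal distributions}
The Kaplan-Meier estimators are $\Fb_{k,n}(t)=\prod_{j:\,Y_{(j)}\le t}(1-\delta^{(k)}_{(j)}/r_j)$ for $t<Y_{(n)}$, and zero otherwise. EH estimate $\Pt$ by
\begin{equation}\label{eq:Pn}
\Pt_n(t,s)=\min\left(\Fb_{5,n}(s)\,\Fb_{4,n}(t)^{1-\alpha_{1,n}(t)},\ \Fb_{4,n}(t)\,\Fb_{5,n}(s)^{1-\alpha_{2,n}(s)}\right),
\end{equation}
with $\alpha_{1,n}=\Lambda_{3,n}/\Lambda_{4,n}$ and $\alpha_{2,n}=\Lambda_{3,n}/\Lambda_{5,n}$. We read $0/0$ as $0$.

\begin{prop}\label{prop:joint}
For all $t,s\in[0,c]$,
\[
\sqrt n\left(\frac{\Pt_n(t,s)}{\Pt(t,s)}-1\right)\tolaw\mathcal{N}(0,\Sigma(t,s)),\qquad
\Sigma(t,s)=\int_0^t\frac{d\Lambda_1}{\Hb}+\int_0^s\frac{d\Lambda_2}{\Hb}+\int_0^{t\vee s}\frac{d\Lambda_3}{\Hb}.
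\]
\end{prop}

The marginal estimators are included, because $\Pt_n(t,0)=\Fb_{4,n}(t)$ and $\Pt_n(0,s)=\Fb_{5,n}(s)$.

To recover the form of Proposition 6 of EH, put $w=t\wedge s$. By \eqref{eq:cov}, $\Sigma(t,s)$ is the variance of $N_1(t)+N_2(s)+N_3(t\vee s)=N_4(t)+N_5(s)-N_3(w)$. Hence
\[
\Sigma(t,s)=\sigma_{3,3}(w,w)+\sigma_{4,4}(t,t)+\sigma_{5,5}(s,s)+2\big(\sigma_{4,5}(t,s)-\sigma_{4,3}(t,w)-\sigma_{5,3}(s,w)\big).
\]
With $\alpha_1=\Lambda_3/\Lambda_4$ and $\alpha_2=\Lambda_3/\Lambda_5$, EH distinguish cases by comparing $\Fb_T(t)^{\alpha_1(t)}=e^{-\Lambda_3(t)}$ with $\Fb_C(s)^{\alpha_2(s)}=e^{-\Lambda_3(s)}$. Their case ``$<$'' forces $w=s$ and their case ``$>$'' forces $w=t$, which gives exactly their two variances.

\begin{rem}\label{rem:tie}
In the case of equality, EH state the limit $\min(N_3(t)-N_4(t),N_3(s)-N_5(s))$, that is, $\min(-N_1(t),-N_2(s))$. This clause is incorrect, and Proposition \ref{prop:joint} replaces it. For example, take standard exponential shocks and $t=s>0$. Then $N_1(t)$ and $N_2(t)$ are independent and nondegenerate, so the stated limit is positive with probability $1/4$. The true limit is $\mathcal{N}(0,e^{3t}-1)$, the same as for the empirical estimate of $\Pt(t,t)=\PP(Y>t)$.
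\end{rem}

\subsection{Kendall's tau}
Let $\tau=\E[\sgn(T-T')\sgn(C-C')]$, where primes denote an independent copy. The estimator of EH is
\[
\tau_n=\frac{2}{n^2}\sum_{j=1}^n\delta^{(3)}_{(j)}\,r_j .
\]
The next statement is their Proposition 7 with its von Mises and regular variation assumptions removed. It includes their formula for $\tau$, which they deduce from \citet{Mul18} for strictly increasing cumulative hazards.

\begin{prop}\label{prop:tau}
We have $\tau=2\int_0^\infty\Hb\,dH^1_3$ and
\[
\sqrt n\,(\tau_n-\tau)\tolaw\mathcal{N}(0,\sigma^2),\qquad
\sigma^2=4\operatorname{Var}\big(H^1_3(Y)+\delta^{(3)}\Hb(Y)\big).
\]
\end{prop}

Since $H^1_3(Y)=\int\ind_{\{Y>x\}}\,dH^1_3(x)$ and $\delta^{(3)}\Hb(Y)=\int\delta^{(3)}\ind_{\{Y\le z\}}\,dH(z)$, expanding the variance gives the expression in EH:
\begin{align*}
\sigma^2={}&4\iint\big[\Hb(x\vee z)-\Hb(x)\Hb(z)\big]\,dH^1_3(x)\,dH^1_3(z)\\
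&+4\iint\big[H^1_3(x\wedge z)-H^1_3(x)H^1_3(z)\big]\,dH(x)\,dH(z)\\
&+8\iint\big[\PP(x<Y\le z,\delta^{(3)}=1)-\Hb(x)H^1_3(z)\big]\,dH^1_3(x)\,dH(z).
\end{align*}

\section{Conclusion}\label{sec:con}
The limit laws of the hazard, marginal and joint estimators in the GMO model all follow from \eqref{eq:id} by a choice of test function. Two features keep the argument short. Along the ordered sample the numbers at risk are not random, and the centering term stays in the exponent, where it never has to be approximated. Like the statements of EH, ours concern finitely many time points. Convergence as a process, which the classical methods also provide, would require a separate tightness argument.

\section{Proofs}\label{sec:pro}
Besides Stieltjes calculus, we use the law of large numbers, Slutsky's lemma, L\'evy's continuity theorem, and the Glivenko-Cantelli theorem in the form
\[
\sup_y|R_n(y)-\Hb(y)|\to0\quad\text{a.s.},\qquad\text{where } R_n(y)=\frac1n\#\{i:Y_i\ge y\}.
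\]
The central limit theorem for bounded i.i.d.\ variables is used only for Kendall's tau.

\bigskip\noindent
\textbf{Proof of Lemma \ref{lem:id}.}
Let $\mu$ be the law of $Z$, and write $z=(y,k)$. The functions $\Hb$ and $G$ are continuous and of bounded variation, with $-d\Hb=\sum_{k\le3}dH^1_k$ and $\Hb\,dG=\sum_{k\le3}f(\cdot,k)\,dH^1_k$. For an integer $r\ge1$ and $x\ge0$, the chain rule gives
\begin{equation}\label{eq:step}
\int_{y>x}\big(r+\theta f(z)\big)\,\Hb(y)^{r-1}e^{-\theta G(y)}\,\mu(dz)
=-\int_x^\infty d\big(\Hb^{\,r}e^{-\theta G}\big)=\Hb(x)^re^{-\theta G(x)}.
\end{equation}
The labels of the first $m$ observations can be chosen in $r_1\cdots r_m$ ways, and the other $n-m$ observations must come later. So $(Z_{(1)},\dots,Z_{(m)})$ has density $r_1\cdots r_m\Hb(y_m)^{n-m}$ with respect to $\mu^{\otimes m}$ on $\{y_1<\dots<y_m\}$, and the left side of \eqref{eq:id} equals
\[
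I_m=\int_{y_1<\dots<y_m}\Hb(y_m)^{n-m}e^{-\theta G(y_m)}\prod_{j=1}^m\big(r_j+\theta f(z_j)\big)\,\mu(dz_1)\cdots\mu(dz_m).
\]
For $m\ge2$, integrating out $z_m$ by \eqref{eq:step}, with $r=r_m=n-m+1$ and $x=y_{m-1}$, gives $I_m=I_{m-1}$. The same formula with $r=n$ and $x=0$ gives $I_1=1$. \qed

\bigskip\noindent
\textbf{Proof of Proposition \ref{prop:clt}.}
Fix $q\in(H(c),1)$, let $m=\lceil qn\rceil$, and put
\[
x_j=\frac{\sqrt n\,f(Z_{(j)})}{r_j},\qquad
W_n=\sum_{j=1}^mx_j-\sqrt n\,G(Y_{(m)}),\qquad
V_n=\sum_{j=1}^mx_j^2 .
\]
For $j\le m$ we have $r_j\ge(1-q)n$. Hence $|x_j|\le B/\sqrt n$ and $V_n\le B^2$, where $B=\sup|f|/(1-q)$.

Since $q>H(c)$, the law of large numbers gives $\PP(Y_{(m)}>c)\to1$. On this event $G(Y_{(m)})=L(f)$ and $f(Z_{(j)})=0$ for $j\ge m$, so that
\[
W_n=\sqrt n\,\big(L_n(f)-L(f)\big),\qquad
V_n=\frac1n\sum_{i=1}^n\frac{f(Z_i)^2}{R_n(Y_i)^2}.
\]
As $\Hb(c)>0$, almost surely $R_n^{-2}\to\Hb^{\,-2}$ uniformly on $[0,c]$. The law of large numbers then gives $V_n\to v$ in probability.

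Fix $u\in\mathbb{R}$ and take $\theta=\ii u\sqrt n$ in \eqref{eq:id}. Since $1+\ii x=\exp\{\ii x+x^2/2+O(|x|^3)\}$ as $x\to0$, and $\sum_{j\le m}|x_j|^3\le B^3/\sqrt n$, we obtain
\[
1=\E\exp\left\{\ii uW_n+\tfrac12u^2V_n+O(n^{-1/2})\right\}=e^{u^2v/2}\,\E e^{\ii uW_n}+o(1).
\]
The constant in the $O$ term is not random, so the last step follows from $|e^{\ii uW_n}|=1$ and bounded convergence. Thus $\E e^{\ii uW_n}\to e^{-u^2v/2}$, which proves the claim. \qed

\bigskip\noindent
\textbf{Proof of Proposition \ref{prop:joint}.}
Take $f(y,k)=\ind_{\{y\le t_k\}}$ with $(t_1,t_2,t_3)=(t,s,t\vee s)$. By \eqref{eq:P} and \eqref{eq:ident}, $\Pt(t,s)=e^{-L(f)}$ and $v=\Sigma(t,s)$.

Let $\rho_n=\#\{i:Y_i>c\}$. Since $\rho_n/n\to\Hb(c)>0$ almost surely, we may assume $\rho_n\ge1$. If $Y_{(j)}\le c$ then $r_j>\rho_n$, and $1/r\le-\log(1-1/r)\le1/(r-1)$ for $r\ge2$. Therefore, on $[0,c]$,
\[
0\le-\log\Fb_{k,n}-\Lambda_{k,n}\le\sum_{r>\rho_n}\left(\frac1{r-1}-\frac1r\right)=\frac1{\rho_n}.
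\]
Moreover $\alpha_{1,n},\alpha_{2,n}\in[0,1]$, $(1-\alpha_{1,n})\Lambda_{4,n}=\Lambda_{1,n}$ and $(1-\alpha_{2,n})\Lambda_{5,n}=\Lambda_{2,n}$. Up to errors in $[0,2/\rho_n]$, the negative logarithms of the two entries in \eqref{eq:Pn} are thus
\[
\Lambda_{1,n}(t)+\Lambda_{2,n}(s)+\Lambda_{3,n}(s)\qquad\text{and}\qquad\Lambda_{1,n}(t)+\Lambda_{2,n}(s)+\Lambda_{3,n}(t).
\]
Their maximum is $L_n(f)$, because $\Lambda_{3,n}$ is nondecreasing. Hence
\[
\Pt_n(t,s)/\Pt(t,s)=\exp\{L(f)-L_n(f)+O_\PP(1/n)\},
\]
and the result follows from Proposition \ref{prop:clt} and $e^x=1+x+O(x^2)$. \qed

\bigskip\noindent
\textbf{Proof of Proposition \ref{prop:tau}.}
Let $h(z,z')=\ind_{\{y<y',\,k=3\}}+\ind_{\{y'<y,\,k'=3\}}$. Consider the earliest of the six shocks in two independent copies of the model. If it is $X_3$ or $X_3'$, that is, if $h(Z,Z')=1$, then $\sgn(T-T')\sgn(C-C')=1$. On the event that it is $X_1$ or $X_1'$, exchange $(X_2,X_3)$ with $(X_2',X_3')$. This preserves the joint law, the event and $\sgn(T-T')$, while it reverses $\sgn(C-C')$. That event therefore contributes zero to $\tau$, and the same argument applies to $X_2$ or $X_2'$. So $\tau=\E h(Z,Z')=2\int\Hb\,dH^1_3$.

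Now set
\[
a(z)=\E h(z,Z')-\tau=H^1_3(y)+\ind_{\{k=3\}}\Hb(y)-\tau,\qquad
b(z,z')=h(z,z')-\tau-a(z)-a(z').
\]
The function $b$ is bounded and has mean zero in either argument when the other is fixed. The variables $b(Z_i,Z_j)$, $i<j$, are thus orthogonal, and their sum is $O_\PP(n)$. Since $r_j-1$ counts the observations after $Y_{(j)}$,
\[
\tau_n=\frac2{n^2}\sum_{i<j}h(Z_i,Z_j)+\frac2{n^2}\sum_{i=1}^n\delta_i^{(3)}
=\tau+\frac2n\sum_{i=1}^na(Z_i)+O_\PP(1/n).
\]
The central limit theorem for the bounded centered variables $a(Z_i)$ completes the proof. \qed

\end{document}
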